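# Beyond Double Greedy for Maximizing Nonnegative Weakly Monotonic Set Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study unconstrained maximization of a nonnegative weakly-monotone set function, given by a value oracle, with weakly-monotone submodularity ratio $\hat\gamma\in(0,1]$. Cui, Du, Xu and Yang obtained the approximation ratio $\hat\gamma/(\hat\gamma+2)$ deterministically, and later $\hat\gamma/(\hat\gamma+1)$ with randomization. For every fixed $\epsilon>0$ we give a deterministic algorithm with ratio
$$\frac{2\hat\gamma\sqrt{1+\hat\gamma}}{1+2\hat\gamma\sqrt{1+\hat\gamma}}-\epsilon .$$
It makes $O(n)$ queries, with a hidden constant exponential in a power of $1/\epsilon$. At $\hat\gamma=1$ this raises the best guarantee from $1/2$ to $0.738$. As $\hat\gamma\to0$, the ratio is optimal for subexponentially many queries up to an additive $O(\hat\gamma^3)+\epsilon$. We also determine, for every $\hat\gamma$, the best ratio that randomized algorithms can approach with $o(n/\log n)$ queries. It exceeds $\hat\gamma/(\hat\gamma+1)$, and $O(\log n)$ queries suffice to come within any fixed $\epsilon$ of it.

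**Keywords:** Non-submodular optimization · Unconstrained · Submodularity ratio · Query complexity

## 1 Introduction

Let $f$ be a set function on a ground set $N$ of size $n$. Write $S+e=S\cup\{e\}$, $S-e=S\setminus\{e\}$ and $f(e\mid S)=f(S+e)-f(S)$. The function is *submodular* if
$$f(e\mid S)\ge f(e\mid T)\qquad\text{whenever } S\subseteq T\subseteq N-e .$$
This inequality expresses diminishing returns. Maximizing a nonnegative submodular function without constraints includes the undirected and directed maximum cut problems.

The approximability of that problem is known. Feige et al. [8] showed that a ratio of $1/2+\epsilon$ needs exponentially many queries. Buchbinder et al. [3] introduced the double greedy algorithm, which gives $1/3$ deterministically and $1/2$ with randomization. Buchbinder and Feldman [2] derandomized the second result.

For other objectives, one seeks guarantees in terms of the distance from submodularity. Das and Kempe [7] and Gong et al. [9] defined ratios that measure this distance for monotone functions. Cui et al. [5] introduced *weakly-monotone* functions, which model saturation: once one more element lowers the value of a set, every proper superset of that set is worse. They defined a ratio $\hat\gamma$ for these functions and proved that deterministic double greedy is a $\hat\gamma/(\hat\gamma+2)$-approximation. Their journal paper [6] adds a randomized $\hat\gamma/(\hat\gamma+1)$-approximation, which is the best earlier guarantee we know of. Results on partially monotone submodular functions [14] and on continuous weakly DR-submodular functions [12] concern different classes.

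At $\hat\gamma=1$, the bounds of [5, 6] are those for general submodular functions. We show that weak monotonicity allows considerably more. Such a function has a single peak along every chain of sets. At the peak, the loss from adding wrong elements and the loss from omitting right ones do not add up, because each of them alone bounds the total loss.

**Our Results.** Throughout, $f$ is nonnegative and weakly-monotone with $\hat\gamma>0$. Define
$$\rho(g)=\frac{2g\sqrt{1+g}}{1+2g\sqrt{1+g}},\qquad \sigma(g)=\frac{cg}{1+cg},\quad\text{where } c=c(g)=\frac{1+\sqrt{5+4g}}{2}.$$

- We give a deterministic $(\rho(\hat\gamma)-\epsilon)$-approximation with $2^{O(\epsilon^{-10})}n$ queries (Theorem 1). On the class $\hat\gamma\ge g$, no algorithm with $2^{o(n)}$ queries exceeds $\min\{\frac{g(2-g)}{1+g-g^2},\frac{5g}{1+5g}\}$ by a constant (Theorem 3). Both this bound and $\rho(g)$ are $2g-3g^2+O(g^3)$ as $g\to0$.
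- The definition of $\hat\gamma$ contains an absolute value. Removing it gives a *one-sided ratio* $\gamma\ge\hat\gamma$. The same algorithm achieves $\frac{2\gamma}{1+2\gamma}-\epsilon$. For every $g\in(0,1]$, the ratio $\frac{2g}{1+2g}$ is optimal on the class $\gamma\ge g$ with $2^{o(n)}$ queries (Theorems 1 and 3). In particular, the threshold for weakly-monotone submodular functions is $2/3$.
- We give a randomized $(\sigma(\hat\gamma)-\epsilon)$-approximation with $O(\epsilon^{-2}\log(2/\epsilon)\log n)$ queries (Theorem 2). For every $g\in(0,1]$, the ratio $\sigma(g)$ is optimal on the class $\hat\gamma\ge g$ with $o(n/\log n)$ queries (Theorem 3).

Neither algorithm needs to know $\hat\gamma$ or $\gamma$. The table shows rounded values, with $\epsilon$ omitted.

| $\hat\gamma$ | [5] | [6] | Theorem 2 | Theorem 1 | Upper bound, $2^{o(n)}$ queries |
|---|---|---|---|---|---|
| 0.1 | 0.048 | 0.091 | 0.143 | **0.173** | 0.174 |
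| 0.25 | 0.111 | 0.200 | 0.301 | **0.359** | 0.368 |
| 0.5 | 0.200 | 0.333 | 0.477 | **0.551** | 0.600 |
| 1 | 0.333 | 0.500 | 0.667 | **0.739** | 0.833 |

**Organization.** Section 2 contains the definitions and the lemma on peaks. Sections 3 and 4 present the two algorithms. Section 5 proves the upper bounds, and Section 6 lists open questions.

## 2 Preliminaries

We are given a value oracle for $f:2^N\to\mathbb R_{\ge0}$ with $f(\emptyset)=0$, and the problem is
$$\max_{S\subseteq N}f(S).$$
Let $O$ be an optimal set and $OPT=f(O)$. We write $x^+=\max\{x,0\}$, $x^-=\max\{-x,0\}$ and $[m]=\{1,\dots,m\}$. For a vector $a$, we write $a(S)=\sum_{e\in S}a_e$.

**Definition 1 (Weakly-monotone [5]).** The function $f$ is *weakly-monotone* if sets of different sizes have different values, and if $f(e\mid A)<0$ for some $e\notin A$ implies $f(S)<f(A)$ for all $S\supsetneq A$.

**Definition 2 (Submodularity ratios).** The *weakly-monotone submodularity ratio* $\hat\gamma$ of [5] is the largest $g\in(0,1]$ such that, for all $S\subseteq T\subseteq N-e$,
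$$f(e\mid S)>0\ \Longrightarrow\ f(e\mid S)\ge g\,|f(e\mid T)|,\tag{1}$$
$$f(e\mid S)<0\ \Longrightarrow\ f(e\mid T)\le g\,f(e\mid S).\tag{2}$$
We consider functions for which such a $g$ exists. The *one-sided ratio* $\gamma$ is defined in the same way, without the absolute value in (1).

Thus $0<\hat\gamma\le\gamma\le1$, and $\gamma=1$ exactly when $f$ is submodular.

*Example 1.* Let $n=4$, and give the sets of sizes $0,1,2,3,4$ the values $0,2,4,6,1$. This function is weakly-monotone, with $\gamma=1$ and $\hat\gamma=2/5$. So, contrary to [5, Lemma 1(b)], submodularity does not force $\hat\gamma=1$. This is why we track both ratios.

Call $S$ *rising* if $S\ne N$ and $f(e\mid S)>0$ for all $e\notin S$, and *falling* otherwise. By Definition 1, no marginal is zero, and all marginals at a falling set are negative.

**Lemma 1.**

a. *Subsets of a rising set are rising, and $f$ is increasing on them. Supersets of a falling set are falling, and $f$ is decreasing on them.*

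b. *If $S\subseteq T\subseteq N-e$, then $\gamma f(e\mid T)\le f(e\mid S)^+$ and $-\gamma f(e\mid S)\le f(e\mid T)^-$.*

c. *Let $(S_i,e_i)$ be a finite sequence with $e_i\notin S_i$ and $S_i+e_i\subseteq S_{i+1}$. If all sets $S_i$ and $S_i+e_i$ have value at most $M$, then $\sum_i f(e_i\mid S_i)^+\le M$ and $\sum_i f(e_i\mid S_i)^-\le M$.*

*Proof.* By (2), a negative marginal stays negative on supersets, which gives (a). Part (b) follows from the definition of $\gamma$ by considering the two signs of $f(e\mid S)$.

In (c), the rising sets form an initial segment $S_1,\dots,S_j$. By (a), $f(S_i+e_i)\le f(S_{i+1})$ for $i<j$, and the reverse inequality holds for $i>j$. Each sum is therefore zero or telescopes, to at most $f(S_j+e_j)$ and $f(S_{j+1})$ respectively. ∎

A *chain* is a sequence $C_0\subset\dots\subset C_s$ that gains one element at each step. Its *peak* is its first falling member, or $C_s$ if there is none. For $i<s$, comparing $f(C_i)$ with $f(C_{i+1})$ tells whether $C_i$ is rising. Hence binary search finds the peak with $O(\log n)$ queries.

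**Lemma 2.** *Let $C_j$ be the peak of a chain $C_0\subset\dots\subset C_s$. Let $C_0\subseteq Z\subseteq C_s$ and $\lambda=f(Z)-f(C_j)$. Then*
$$\lambda\le f(Z)-f(Z\cup C_i)\qquad\text{for } i\ge j,\tag{3}$$
$$(1+\hat\gamma)\lambda\le f(Z)-f(Z\cap C_i)\qquad\text{for } i<j.\tag{4}$$

*Proof.* If $C_j$ is falling, then $f(C_j)\ge f(Z\cup C_i)$ for $i\ge j$. Otherwise $i=j=s$ and $Z\cup C_i=C_j$. This proves (3).

For (4), the set $U=C_{j-1}$ is rising. List $C_j\setminus Z$ as $e_1,\dots,e_p$ in order of entry into the chain, and put $E_h=\{e_1,\dots,e_h\}$. Each set $(Z\cap U)\cup E_{h-1}$ lies in $U$, so it is rising. By (1),
$$f\big(e_h\mid (Z\cap U)\cup E_{h-1}\big)\ge-\hat\gamma\,f(e_h\mid Z\cup E_{h-1}).$$
Summing over $h$ and using (3) gives
$$f\big((Z\cap U)\cup E_p\big)-f(Z\cap U)\ge\hat\gamma\,[f(Z)-f(Z\cup C_j)]\ge\hat\gamma\lambda .$$
The set $(Z\cap U)\cup E_p$ is $U$ or $C_j$, so its value is at most $f(C_j)=f(Z)-\lambda$. Also $f(Z\cap U)\ge f(Z\cap C_i)$ by Lemma 1(a). This proves (4). ∎

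*Note 1.* Take any chain from $\emptyset$ to $N$, with $Z=O$ and $i=0$. Lemma 2 shows that its peak has value at least $\frac{\hat\gamma}{1+\hat\gamma}OPT$. So the randomized ratio of [6] can already be reached deterministically with $O(\log n)$ queries.

## 3 The Block-Greedy Algorithm

Like double greedy [3, 5], the algorithm grows a set $X$ and shrinks a set $Y\supseteq X$, and the analysis charges losses to the gains of these two sets. The difference is that a whole block of elements is decided at once. The block is cut into a constant number of pieces, and every way of keeping or discarding the pieces is tried. Lemma 2 will show that one of these choices loses little.

Several supporting ideas come from earlier work. Chen et al. [4] measure progress by the sum of the marginals at $X$ and $Y$, and first reduce this sum to $O(OPT)$. We do that reduction deterministically by growing several disjoint greedy sets, a device used for example in [10]. Passing over elements whose marginals have dropped is in the spirit of threshold greedy [1].

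A *state* $(X,Y,a,b)$ consists of sets $X\subseteq Y$ and labels $a_e,b_e\ge0$ for $e\in Y\setminus X$. It is *valid* if
$$-b_e\le\gamma f(e\mid S)\le a_e\qquad\text{for all } e\in Y\setminus X \text{ and } X\subseteq S\subseteq Y-e.\tag{5}$$
Let $w_e=a_e+b_e$, which is positive in a valid state. The *weight* of the state is $w(Y\setminus X)$, and its *potential* is
$$\Phi(X,Y)=\max_{X\subseteq Z\subseteq Y}f(Z).$$
In a valid state, any sets $S,T$ between $X$ and $Y$ satisfy
$$|f(S)-f(T)|\le w(S\triangle T)/\gamma.\tag{6}$$
For pieces $B_1,\dots,B_m$ and $J\subseteq[m]$, write $B_J=\bigcup_{j\in J}B_j$ and $\bar J=[m]\setminus J$.

---
**Algorithm 1. Block-Greedy**

**Input:** value oracle $f$, and $\epsilon\in(0,1)$.
**Output:** the best set queried during the run.

1. Set $k=\lceil40/\epsilon\rceil$, $m=k^2$ and $S_1=\dots=S_k=\emptyset$.
2. For each $e\in N$, set $a_e=\max_i f(e\mid S_i)^+$. If $a_e>0$, add $e$ to one $S_i$ attaining the maximum.
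3. For each $i\in[k]$:
   - Set $Y_1=\dots=Y_k=N$. For each $e\in N\setminus S_i$, set $b_e=\max_j f(e\mid Y_j-e)^-$. If $b_e>0$, delete $e$ from one $Y_j$ attaining the maximum.
   - For each $j\in[k]$, let $W=w(Y_j\setminus S_i)$ and $H=\{e\in Y_j\setminus S_i: w_e>W/m^5\}$. For every $A\subseteq H$, call Branch$(S_i\cup A,\ Y_j\setminus(H\setminus A),\ a,\ b,\ 0)$.

**Procedure** Branch$(X,Y,a,b,d)$

1. Query $f(X)$. If $X=Y$ or $d=m^4$, return.
2. Choose $\theta\in\{0,\frac1m,\dots,\frac{m-1}m\}$ to maximize $w(\Gamma)$, where
$$\Gamma=\{e\in Y\setminus X:\ \theta w_e\le a_e\le(\theta+\tfrac1m)w_e\}.$$
3. Start with empty sets $B_1,\dots,B_m,R^+,R^-$. For each $e\in\Gamma$:
   - if $f(e\mid X\cup B_J)^+<a_e-w_e/m$ for some $J\subseteq[m]$, put $e$ in $R^+$;
   - otherwise, if $f(e\mid (Y\setminus B_J)-e)^-<b_e-w_e/m$ for some $J\subseteq[m]$, put $e$ in $R^-$;
   - otherwise, put $e$ in a piece $B_j$ of least weight.
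4. For every $J\subseteq[m]$:
   - copy $a,b$ to $a',b'$;
   - if $J=[m]$, set $a'_e=a_e-w_e/m$ for all $e\in R^+$;
   - if $J=\emptyset$, set $b'_e=b_e-w_e/m$ for all $e\in R^-$;
   - call Branch$(X\cup B_J,\ Y\setminus B_{\bar J},\ a',\ b',\ d+1)$.

---

Let $ALG$ be the value of the output. We first show that one of the starting states is good.

**Lemma 3.** *Each state $(S_i,Y_j,a,b)$ built by Algorithm 1 is valid and has weight $W\le2k\,OPT$. One of them has potential at least $OPT-\frac{2\,OPT}{k\gamma}$.*

*Proof.* The sets $S_i$ only grow and the sets $Y_j$ only shrink, so validity follows from Lemma 1(b). The labels $a_e$ sum to $\sum_i f(S_i)$. For fixed $i$, the labels $b_e$ sum to $\sum_j[f(Y_j)-f(N)]$. Each sum is at most $k\,OPT$.

The set $O$ is falling, and the sets $S_i$ are disjoint. Applying (2) to the elements of $S_i\setminus O$ one at a time gives
$$f(O\cup S_1\cup\dots\cup S_{i-1})-f(O\cup S_1\cup\dots\cup S_i)\ge\gamma\,[f(O)-f(O\cup S_i)].$$
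The left sides sum to at most $OPT$. So some $i$ has $\Phi(S_i,N)\ge OPT-OPT/(k\gamma)$.

Fix this $i$, and let $Z$ attain $\Phi(S_i,N)$. The sets $D_j=N\setminus Y_j$ are disjoint and avoid $S_i$. For $e\in Z\setminus S_i$, the choice of $Z$ gives $f(e\mid Z-e)>0$, so all subsets of $Z-e$ are rising. The one-sided form of (1), applied to the elements of $Z\cap D_j$, gives
$$f\big(Z\setminus(D_1\cup\dots\cup D_{j-1})\big)-f\big(Z\setminus(D_1\cup\dots\cup D_j)\big)\ge\gamma\,[f(Z)-f(Z\setminus D_j)].$$
Again the left sides sum to at most $OPT$. So some $j$ has $\Phi(S_i,Y_j)\ge f(Z\setminus D_j)\ge f(Z)-OPT/(k\gamma)$. ∎

Consider one call of Branch. The states passed on in its Step 4 are its *children*. Let $B=B_{[m]}$ and $\omega=w(B)$, and let $B_J^e$ be the set $B_J$ just before $e$ was scanned. The *loss* $\Delta$ of child $J$ is the decrease in potential. Its *gain* is
$$G=\sum_{e\in B_J}f(e\mid X\cup B_J^e)^++\sum_{e\in B_{\bar J}}f\big(e\mid(Y\setminus B^e_{\bar J})-e\big)^-\ \ge0 .$$
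Every element of $B$ passed all the tests in Step 3, so
$$G\ge a(B_J)+b(B_{\bar J})-\omega/m.\tag{7}$$

**Lemma 4.** *The children of a valid state are valid. Along any path down the recursion tree, the gains sum to at most $2\,ALG$.*

*Proof.* An unchanged label still satisfies (5), because the interval of sets shrinks. Let $e\in R^+$, and let $J$ be the index set that caused its rejection. In child $[m]$, every set $S$ in (5) contains $X\cup B^e_J$. Lemma 1(b) then gives
$$\gamma f(e\mid S)\le f(e\mid X\cup B_J^e)^+<a'_e .$$
In particular $a'_e>0$. Similarly, let $e\in R^-$ be rejected because of $J$. In child $\emptyset$, every set $S$ in (5) lies in $(Y\setminus B_J^e)-e$, and the second inequality of Lemma 1(b) applies.

Along a path, the additions to $X$ form a sequence as in Lemma 1(c). So do the deletions from $Y$, read backwards. All the sets involved were queried, so each of the two totals is at most $ALG$. ∎

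Put $z=2\gamma\sqrt{1+\hat\gamma}$, and note that $2z/\gamma<6$. The next lemma is the source of the improved ratio.

**Lemma 5.** *Suppose that the state is valid, that $\omega>0$, and that each piece has weight at most $2\omega/m$. Then some child satisfies*
$$2z\Delta\le G+16\omega/m .$$

*Proof.* Let $p=\theta+1/m$ and $q=1-\theta$. For $e\in B$ we have
$$(p-\tfrac1m)w_e\le a_e\le p\,w_e,\qquad (q-\tfrac1m)w_e\le b_e\le q\,w_e.\tag{8}$$
Let $Z$ attain $\Phi(X,Y)$, and put $\alpha=w(B\cap Z)/\omega$. Ignore empty pieces, and number the others so that the density $w(B_j\cap Z)/w(B_j)$ is nonincreasing in $j$. Form a chain from $Z\setminus B$ to $Z\cup B$ by inserting the elements of $B_1$, then those of $B_2$, and so on. Let $C$ be its peak and $\lambda=f(Z)-f(C)$.

If $C=Z\setminus B$, then $\lambda\le0$ by (3). In this case child $\emptyset$ has no loss, and we are done.

Otherwise, let $B_\ell$ contain the last element inserted into $C$. Put
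$$P=\bigcup_{j\le\ell}B_j,\qquad Q=\bigcup_{j\ge\ell}B_j .$$
The order of the pieces gives $w(P\setminus Z)\le(1-\alpha)w(P)$ and $w(Q\cap Z)\le\alpha\,w(Q)$.

In the chain, $(Z\setminus B)\cup P$ comes at or after the peak, and $(Z\setminus B)\cup(B\setminus Q)$ comes strictly before it. Apply (3) to the first set and (4) to the second. With (5) and (8), we obtain
$$\gamma\lambda\le\gamma[f(Z)-f(Z\cup P)]\le b(P\setminus Z)\le(1-\alpha)\,q\,w(P),$$
$$\gamma(1+\hat\gamma)\lambda\le\gamma[f(Z)-f(Z\setminus Q)]\le a(Q\cap Z)\le\alpha\,p\,w(Q).$$
Here $\lambda\ge0$ by the choice of $Z$. Multiplying the two bounds and using $\alpha(1-\alpha)\le1/4$ gives $z^2\lambda^2\le p\,w(P)\cdot q\,w(Q)$. By the inequality of arithmetic and geometric means,
$$2z\lambda\le p\,w(P)+q\,w(Q).$$

Take the child $J=[\ell]$. Its interval contains $(Z\setminus B)\cup P$, which differs from $C$ only inside $B_\ell$. By (6), $\Delta\le\lambda+2\omega/(m\gamma)$. Therefore
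$$2z\Delta\le p\,w(P)+q\,w(Q)+12\omega/m .$$
Finally, (7), (8) and $w(Q)=w(B\setminus P)+w(B_\ell)$ give
$$G\ge p\,w(P)+q\,w(B\setminus P)-2\omega/m\ge p\,w(P)+q\,w(Q)-4\omega/m .$$
The last two displays prove the lemma. ∎

**Theorem 1.** *Let $f$ be nonnegative and weakly-monotone, with ratios $\gamma\ge\hat\gamma>0$, and let $\epsilon\in(0,1)$. Block-Greedy is deterministic, makes $2^{O(\epsilon^{-10})}n$ queries, and satisfies*
$$ALG\ge\left(\frac{2\gamma\sqrt{1+\hat\gamma}}{1+2\gamma\sqrt{1+\hat\gamma}}-\epsilon\right)OPT .$$
*In particular, its ratio is at least $\rho(\hat\gamma)-\epsilon$ and at least $\frac{2\gamma}{1+2\gamma}-\epsilon$.*

*Proof.* Take the good state of Lemma 3, and let $W$ be its weight. One choice of $A\subseteq H$ agrees with a set attaining its potential, and so preserves the potential. Start from the corresponding call of Branch. In this call and all its descendants, every element of $Y\setminus X$ has weight at most $W/m^5$.

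As long as the current state has weight greater than $W/m$, move to a child as follows.

*Case 1: $\omega\ge W/m^4$.* A nonempty piece was lightest just before it received its last element. Its weight is thus at most $\omega/m+W/m^5\le2\omega/m$. Move to the child given by Lemma 5. The weight of the state drops by at least $\omega$.

*Case 2: $\omega<W/m^4$.* The $m$ candidates for $\Gamma$ cover $Y\setminus X$, so
$$\omega+w(R^+)+w(R^-)=w(\Gamma)>W/m^2 .$$
Child $[m]$ lowers the weight by $\omega+w(R^+)/m$, and child $\emptyset$ lowers it by $\omega+w(R^-)/m$. Move to the one with the larger drop, which is at least $W/(2m^3)$. By (6), the loss is at most $\omega/\gamma$, so $2z\Delta\le6W/m^4$. This case occurs at most $2m^3$ times.

Every move lowers the weight by at least $W/m^4$. Hence, within the depth limit, we reach a state $(X,Y,a,b)$ of weight at most $W/m$. By (6), its potential is at most $f(X)+W/(m\gamma)\le ALG+W/(m\gamma)$.

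Now add the initial loss, the losses in Case 1, the losses in Case 2 and this final difference. By Lemmas 3–5,
$$2z(OPT-ALG)\le\frac{12\,OPT}{k}+\Big(2\,ALG+\frac{16W}{m}\Big)+\frac{12W}{m}+\frac{6W}{m}.$$
Since $W/m\le2\,OPT/k$, the right side is at most $2\,ALG+80\,OPT/k$. Thus $(1+z)ALG\ge(z-\epsilon)OPT$, which gives the stated ratio.

For the query count, note that $|H|\le m^5$. So there are at most $k^22^{m^5}$ recursion trees. Each has branching factor $2^m$ and depth at most $m^4$, and each call makes $O(2^mn)$ queries. Building the starting states takes $O(k^2n)$ queries. The total is $2^{O(m^5)}n=2^{O(\epsilon^{-10})}n$. ∎

## 4 The Random-Chain Algorithm

The second algorithm applies Lemma 2 directly to random chains.

---
**Algorithm 2. Random-Chain**

**Input:** value oracle $f$, and $\epsilon\in(0,1)$.
**Output:** the best peak found.

1. Set $\delta=\epsilon/2$.
2. Repeat $\lceil\delta^{-2}\ln(1/\delta)\rceil$ times: order $N$ uniformly at random, and find the peak of the chain of prefixes by binary search.

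---

The number $c=c(g)$ satisfies $c^2=c+1+g$. This is equivalent to
$$(1+g)(c+g)=c(1+cg).\tag{9}$$
In this section let $c=c(\hat\gamma)$, $\sigma=\sigma(\hat\gamma)$ and $t=1/(1+c)$. Generate the random order by giving the elements independent uniform times in $[0,1]$. Let $R(s)$ be the set of elements with time at most $s$.

**Lemma 6.** *Let $h(s)=\mathbb E f(O\cup R(s))$ and $\ell(s)=\mathbb E f(O\cap R(s))$. Then*
$$OPT-h(t)\le(1-\sigma)OPT,\qquad\frac{OPT-\ell(t)}{1+\hat\gamma}\le(1-\sigma)OPT .$$

*Proof.* Both functions are polynomials, with
$$h'(s)=\sum_{e\notin O}\mathbb E f\big(e\mid(O\cup R(s))-e\big),\qquad \ell'(s)=\sum_{e\in O}\mathbb E f\big(e\mid(O\cap R(s))-e\big).$$
Supersets of $O$ are falling, and proper subsets of $O$ are rising. For $s\le s'$ we have $R(s)\subseteq R(s')$. So (2) gives $h'(s')\le\hat\gamma h'(s)$, and (1) gives $\ell'(s)\ge\hat\gamma\ell'(s')$.

Average these inequalities over $s\in[0,t]$ and $s'\in[t,1]$. Since $(1-t)/t=c$, we obtain
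$$h(t)\ge h(t)-h(1)\ge c\hat\gamma\,[OPT-h(t)],\qquad c\,\ell(t)\ge\hat\gamma\,[OPT-\ell(t)].$$
Hence $OPT-h(t)\le\frac{1}{1+c\hat\gamma}OPT$ and $OPT-\ell(t)\le\frac{c}{c+\hat\gamma}OPT$. The claims follow from $1-\sigma=1/(1+c\hat\gamma)$ and (9). ∎

**Theorem 2.** *Let $f$ be nonnegative and weakly-monotone, with $\hat\gamma>0$, and let $\epsilon\in(0,1)$. Random-Chain makes $O(\epsilon^{-2}\log(2/\epsilon)\log n)$ queries. Its output has expected value at least $(\sigma(\hat\gamma)-\epsilon)OPT$.*

*Proof.* The set $R(t)$ belongs to the chain. By Lemma 2 with $Z=O$, the peak $C$ satisfies
$$OPT-f(C)\le\max\Big\{OPT-f(O\cup R(t)),\ \frac{OPT-f(O\cap R(t))}{1+\hat\gamma}\Big\}.$$
For a random variable $V\in[0,OPT]$, the probability $\pi$ that $V\ge\mathbb EV-\delta\,OPT$ is at least $\delta$. This is trivial if $\mathbb EV\le\delta\,OPT$. Otherwise it follows from $\mathbb EV\le(\mathbb EV-\delta\,OPT)+\pi\,OPT$.

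The variables $f(O\cup R(t))$ and $f(O\cap R(t))$ are independent, because they depend on the times of disjoint sets of elements. By Lemma 6, one repetition therefore gives $f(C)\ge(\sigma-\delta)OPT$ with probability at least $\delta^2$. All repetitions fail with probability at most $\delta$. The expected value is thus at least $(1-\delta)(\sigma-\delta)OPT\ge(\sigma-\epsilon)OPT$. Each repetition makes $O(\log n)$ queries. ∎

## 5 Tightness of the Ratios

Our hard instances hide a random set, following Feige et al. [8] and Vondrák [15]. For sublinear budgets we count the possible answer sequences, as in the query lower bounds of Li et al. [13]. The additional work is to make the instances weakly-monotone.

Fix a rational $r\ge1$ and put $t=1/(1+r)$. Let $F:[0,1]\times[0,r]\to\mathbb R_{\ge0}$ be Lipschitz, with $F(0,0)=0$ and $F(1,0)>0$. For integers $K$ and $n=(1+r)K$, and a set $A\subseteq N$ of size $K$, define
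$$f_A(S)=F\big(|S\cap A|/K,\ |S\setminus A|/K\big).$$
Call $F$ a *$g$-profile* if, for every such $K$ and all $S\subseteq T\subseteq N-e$,
$$f_A(e\mid S)\ge g\,|f_A(e\mid T)|\qquad\text{when }|S|<K,\tag{10}$$
$$f_A(e\mid T)\le g\,f_A(e\mid S)\le0\qquad\text{when }|S|\ge K.\tag{11}$$
For a *one-sided $g$-profile*, replace the absolute value in (10) by the positive part. Put
$$v=\max_{0\le x\le1}F(x,rx),\qquad V=F(1,0).$$
Call $F$ *flat* if, for some $\xi>0$, it depends only on $x+y$ in the band $|x-t(x+y)|\le\xi$.

**Lemma 7.** *Let $F$ be a $g$-profile and $\epsilon>0$. No randomized algorithm with $o(n/\log n)$ queries has expected ratio $v/V+\epsilon$ on all nonnegative weakly-monotone functions with $\hat\gamma\ge g$. If $F$ is flat, the same holds for $2^{o(n)}$ queries. For a one-sided profile, both statements hold for the class $\gamma\ge g$.*

*Proof.* We first remove ties. Choose an irrational $\eta\in(0,1/n)$ and let $\tau(s)=\min\{s,K-\eta(s-K)\}$. This function is nonnegative and injective on $\{0,\dots,n\}$. The set function $\tau(|S|)$ satisfies (10) and (11), and these conditions are preserved under sums, also in one-sided form.

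Hence, for $\mu>0$, the function $\tilde f_A(S)=f_A(S)+\mu\tau(|S|)$ satisfies them too. Its marginals are strictly positive for $|S|<K$ and strictly negative for $|S|\ge K$. For all but finitely many $\mu$, sets of different sizes have different values. Fix such a $\mu<n^{-2}$, the same for all $A$. Then $\tilde f_A$ is weakly-monotone, its relevant ratio is at least $g$, and $0\le\tilde f_A-f_A\le1/n$.

Choose $A$ uniformly at random. By averaging, it suffices to bound the expected value obtained by a deterministic algorithm. Call $S$ *balanced* if $\big||S\cap A|-t|S|\big|\le\xi K$. By Hoeffding's inequality for sampling without replacement [11], a fixed set is unbalanced with probability at most $2e^{-2\xi^2K}$.

Suppose the algorithm makes $q=o(n/\log n)$ queries, and fix any $\xi>0$. The answer to a query $S$ is determined by $|S\cap A|$, so there are at most $(n+1)^q=2^{o(n)}$ possible outputs. With probability $1-o(1)$, all of them are balanced. Since $F$ is Lipschitz, the expected value is at most $v+O(\xi)+o(1)$. The optimum is at least $V$, so a small $\xi$ gives the first claim.

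Now suppose that $F$ is flat with width $\xi$. The value of a balanced set then depends only on its size. Run the algorithm up to its query budget, answering each query with this size-dependent value. The resulting $2^{o(n)}$ queries and the output do not depend on $A$. With probability $1-o(1)$, they are all balanced. In that event the true run is identical, and its output has value at most $v+1/n$. ∎

**Theorem 3.** *Fix $g\in(0,1]$ and $\epsilon>0$. For nonnegative weakly-monotone functions, no randomized algorithm achieves any of the following expected ratios:*

a. *$\frac{2g}{1+2g}+\epsilon$ on all instances with $\gamma\ge g$, using $2^{o(n)}$ queries;*

b. *$\min\{\frac{g(2-g)}{1+g-g^2},\frac{5g}{1+5g}\}+\epsilon$ on all instances with $\hat\gamma\ge g$, using $2^{o(n)}$ queries;*

c. *$\sigma(g)+\epsilon$ on all instances with $\hat\gamma\ge g$, using $o(n/\log n)$ queries.*

*Proof.* We construct profiles for Lemma 7. Below, $r$ is $1$, $1+g-g^2$ or $c(g)$. If $r$ is irrational, then $g<1$, and we increase $g$ slightly to make $r$ rational. This is harmless, since the class shrinks and the bounds are continuous in $g$. Note also that adding an element to $S$ is a move within $\{x+y\le1\}$ if $|S|<K$, and within $\{x+y\ge1\}$ otherwise.

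*Part (a) and the second bound in (b).* Let $r=1$, let $\xi>0$ be small, and put $\phi(u)=\frac23\big(1-(1-u)^{3/2}\big)$. On the triangle $x+y\le1$, define the symmetric function
$$\Psi(x,y)=\phi(u)+(x+y-u)\sqrt{1-u},\qquad u=\min\{x+y,\ 2x+2\xi,\ 2y+2\xi\}.$$
In the band $|x-y|\le2\xi$ we have $\Psi=\phi(x+y)$, and both partial derivatives equal $\sqrt{1-x-y}$. For $x-y>2\xi$ we have $u=2y+2\xi$ and
$$\Psi_x=\sqrt{1-u},\qquad\Psi_y=\frac{1-x-y}{\sqrt{1-u}},\qquad\Psi_{yy}=-\frac{x+y-u}{(1-u)^{3/2}}\le0 .$$
The first derivatives agree at the edges of the band. Thus, throughout the triangle, they lie in $[0,1]$ and are nonincreasing in both variables.

Let $F_0(x,y)=\Psi(x,y)$ for $x+y\le1$, and $F_0(x,y)=\Psi(1-y,1-x)$ for $x+y\ge1$. The two formulas agree on $x+y=1$. Above this line, the partial derivatives lie in $[-1,0]$ and are again nonincreasing. So $F_0$ is a flat one-sided $1$-profile, with $v=2/3$ and with $V\to1$ as $\xi\to0$.

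Next let $F_1=F_0+\min\{x+y,1\}$. Its partial derivatives are nonincreasing, and lie in $[1,2]$ below the line and in $[-1,0]$ above it. So $F_1$ is a flat $1$-profile, with $v=5/3$ and $V\to2$.

For $F\in\{F_0,F_1\}$, pass to $F+(1/g-1)(F-v)^+$. This multiplies each marginal by a factor in $[1,1/g]$. The result is therefore a flat $g$-profile, one-sided in the case of $F_0$. The number $v$ is unchanged, and $V$ now tends to $v+1/(3g)$. Hence $v/V$ tends to $\frac{2g}{1+2g}$ for $F_0$ and to $\frac{5g}{1+5g}$ for $F_1$.

*The first bound in (b).* Let $r=1+g-g^2$. Then $1\le r\le1/g$, because $1-gr=(1-g)^2(1+g)$. With $d=x+y-1$, define
$$\Lambda=r+\min\{rd,-d\},\qquad E=r+(1/g-g)(x-t-\xi)+\min\{d,-d/g\},$$
and let $F=\max\{\Lambda,E\}$. We have $F\ge\Lambda\ge0$, since $-1\le d\le r$. The scaled marginals $K f_A(e\mid S)$ lie in the following intervals.

| | $e\in A$ | $e\notin A$ |
|---|---|---|
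| $\lvert S\rvert<K$ | $[r,\ r/g]$ | $[1,\ r]$ |
| $\lvert S\rvert\ge K$ | $[-1,\ -g]$ | $[-1/g,\ -1]$ |

These intervals give (10) and (11).

Put $\beta=(1/g-g)t=\frac{1-g}{g(2-g)}$. Then $r-1\le\beta\le1/g-1$. In the band of width $\xi$ we have $x-t-\xi\le td$, so
$$E\le r+\beta d+\min\{d,-d/g\}\le\Lambda .$$
Thus $F=\Lambda$ in the band. It follows that $F(0,0)=0$ and that $F$ is a flat $g$-profile with $v=r$. Since $1-t=rt$, we have $V\to r(1+\beta)$ as $\xi\to0$. Therefore
$$\frac vV\to\frac1{1+\beta}=\frac{g(2-g)}{1+g-g^2}.$$

*Part (c).* Let $r=c=c(g)$, so that $1-t=ct$. Let $L$ be the concave function with $L(0)=0$, slope $1$ on $[0,1-t]$, and slope $g$ afterwards. Then
$$L(c)=(1-t)(1+cg),\qquad L(1)=t(c+g).$$
Define
$$F(x,y)=\begin{cases}L(c)-(1+g)L(1-x)+gL(y),&x+y\le1,\\ L(c)-L(y),&x+y\ge1.\end{cases}$$
The two formulas agree on $x+y=1$, and (9) gives $F(0,0)=0$. The function is increasing below this line, and it is nonincreasing and nonnegative above it. So $F\ge0$.

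For $e\in A$, the scaled marginal $Kf_A(e\mid S)$ lies in $[g(1+g),1+g]$ if $|S|<K$, and is zero otherwise.

For $e\notin A$, let $D(S)=L(y+1/K)-L(y)$, where $y=|S\setminus A|/K$. The marginal is $gD(S)$ if $|S|<K$, and $-D(S)$ otherwise. By concavity, $gD(S)\le D(T)\le D(S)$ for $S\subseteq T$.

In both cases (10) and (11) follow, so $F$ is a $g$-profile. Finally, $V=L(c)$ and $v=F(t,1-t)=L(c)-(1-t)$. Hence $v/V=cg/(1+cg)=\sigma(g)$. ∎

## 6 Discussion

Theorems 1–3 determine the approximation threshold in two settings. With subexponentially many queries, it is $2g/(1+2g)$ on the class $\gamma\ge g$. For randomized algorithms with $o(n/\log n)$ queries, it is $\sigma(g)$ on the class $\hat\gamma\ge g$. Since $\rho(g)>\sigma(g)$, linearly many queries give a strictly better ratio than $o(n/\log n)$ queries for every $g$.

We have not determined the exact threshold on the class $\hat\gamma\ge g$ with polynomially many queries. Our bounds agree to second order as $g\to0$, but at $g=1$ they leave the interval from $0.738$ to $5/6$. Also, the constant in the query bound of Block-Greedy is far too large for practical use. It remains open whether its ratio can be reached with polynomial dependence on $1/\epsilon$.
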